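\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Eh}{\mathbf{E}_{\mathbf h}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Reg}{\mathcal{R}}
\allowdisplaybreaks

\title{Optimal Regret for Multi-agent Multi-armed Bandits\\ with Fully Heavy-tailed Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We consider $M$ clients who play a $K$-armed bandit for $T$ rounds and exchange messages over a sparse random graph, redrawn in every round, with power-law index $\alpha>1$. Rewards have means in $[0,1]$ and a bounded moment of order $1+\epsilon$. Wang and Xu bounded the total regret by almost $O(M^{1-1/\alpha}\log T)$ for homogeneous rewards and by $O(M\log T)$ for heterogeneous rewards. We give one algorithm whose total regret, in both settings, is
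\[
O\Big(\sum_{i:\Delta_i>0}\Delta_i^{-1/\epsilon}\log(KT)+M\,D(K)\Big),
\]
where the $\Delta_i$ are the optimality gaps, and we prove matching lower bounds for both terms. The per-client cost of the network, $D(K)$, depends on neither $M$ nor $T$. When the number of clients is large, we also find the leading constant of this cost as $K\to\infty$. The minimax regret per client is asymptotic to $\log\log K/\log\frac1{\alpha-1}$ for $1<\alpha<2$, and to $\log K/\log(1+\E h^2/\E h)$ when the vertex weights $h$ have finite variance.
\end{abstract}

\section{Introduction}

In a multi-armed bandit (MAB), a learner repeatedly chooses one of $K$ arms and is judged by its regret against the best arm \cite{ACF}. In the cooperative multi-agent version (MA-MAB), $M$ clients face the same arms and pass information along the edges of a graph. If information moved instantly, they could split the work of exploration, and their total regret would be about that of one learner. The basic question is how much more they must pay because it moves slowly.

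The answer depends on the graph. For a fixed connected graph and light-tailed rewards, the centralized regret is attainable up to an additive term \cite{MKR,WPAJR,BLM}. Graphs that are redrawn in every round were studied by Xu and Klabjan \cite{XK} and then by Liu, Qiu, Yang and Xu \cite{LQYX}, whose additive term is polynomial in $M$ and proportional to $\log T$.

It also depends on the rewards. Heavy tails call for robust estimators \cite{BCL,DP}. Under heterogeneous rewards, the target is the arm with the best mean averaged over all clients, which no client can find alone.

Wang and Xu \cite{WX} combined these difficulties in a model with heavy-tailed rewards and sparse random graphs of power-law index $\alpha$. By pooling samples around the vertex of largest degree, they obtained regret $O(M^{1-1/\alpha+\zeta}\log T)$ for homogeneous rewards and small $\zeta>0$. For heterogeneous rewards their bound is $O(M\log T)$. To our knowledge these are the best bounds for the model, and no lower bound reflecting the degree distribution is known.

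This paper addresses the question: \emph{What is the optimal regret under fully heavy-tailed dynamics, and how does it depend on the degree distribution?}

\subsection{Main Contributions}

We give an algorithm under which every client has expected regret
\[
O\bigg(\frac1M\sum_{i:\Delta_i>0}\Delta_i^{-1/\epsilon}\log(KT)+D(K)\bigg),
\]
for homogeneous and heterogeneous rewards alike (Theorems~\ref{thm:hom} and~\ref{thm:het}). This removes the factors $M^{1-1/\alpha+\zeta}$ and $M$ from the bounds of \cite{WX}. It also replaces their burn-in of order $(\log M)^2\log T$ rounds by an explicit quantity $D(K)=O(\log K)$. The algorithm needs no knowledge of the degree distribution.

Both terms are necessary (Theorem~\ref{thm:lower}). Over instances with a given minimum gap, this determines the minimax regret up to a constant factor for all $M$ and $K$, once the horizon exceeds a polynomial in $K$ and the inverse gap. When there are enough clients for the second term to dominate, the bounds agree to first order as $K\to\infty$ (Corollary~\ref{cor:minimax}):
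\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{ll}
\hline
Law of the vertex weight $h$ & Minimax regret per client\\
\hline
power-law index $1<\alpha<2$ & $(1+o(1))\,\log\log K\big/\log\frac1{\alpha-1}$\\
$\P(h>x)\sim cx^{-2}$ & $(1+o(1))\,\log K/\log\log K$\\
$\E h^2<\infty$, including every $\alpha>2$ & $(1+o(1))\,\log K/\log(1+\E h^2/\E h)$\\
\hline
\end{tabular}
\end{center}
Thus the degree distribution does not affect the order of the coefficient of $\log T$. It governs the additive term, which has a transition at $\alpha=2$.

These results use bounded means, as do the proofs in \cite{WX}. Without that condition the two reward settings separate. The coefficient of $\log T$ can still be made independent of $M$ for homogeneous rewards (Proposition~\ref{prop:unb}), but it must be $\Omega(M/\log M)$ for heterogeneous rewards (Proposition~\ref{prop:hetlow}).

Section~\ref{sec:model} states the model, and Section~\ref{sec:graphs} determines how fast messages spread. Sections~\ref{sec:hom} and~\ref{sec:het} treat the two reward settings, and Section~\ref{sec:concl} lists open questions. Complete proofs are in the appendices.

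\section{Problem Formulation}\label{sec:model}

Write $[k]=\{1,\dots,k\}$ and $x\wedge y=\min\{x,y\}$. Throughout, $M,K,T\ge2$. The letters $c,C$ denote positive constants that may change from line to line. They depend only on the law of $h$ and the parameters $\epsilon,\rho$ below, and $\asymp$ means equality up to such constants.

We use the model of \cite{WX}. Client $m\in[M]$ has a weight $h_m$. The weights are independent copies of a positive variable $h$ with $\theta=\E h<\infty$, drawn once. Given the weights, the graphs $G_1,G_2,\dots$ on $[M]$ are independent, and $G_t$ contains each edge $\{j,m\}$ independently with probability
\[
\min\{1,\ h_jh_m/(\theta M)\}.
\]
We write $\Eh$ for expectation given the weights, while $\E$ averages over them too.

\begin{assumption}[Tail of the Weights]\label{as:tail}
Either $\P(h>x)$ is regularly varying with index $-\alpha$ for some $\alpha\in(1,2]$, or $\E h^2<\infty$. Put $\omega=\alpha-1$ in the first case and $\omega=1$ in the second.
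\end{assumption}

\begin{assumption}[Minimum Weight]\label{as:min}
For some $c_h>0$, we have $h\ge c_h$ almost surely.
\end{assumption}

Assumption~\ref{as:tail} covers every power-law index $\alpha>1$. It also covers constant weights, which give sparse Erd\H{o}s--R\'enyi graphs.

In round $t$, client $m$ pulls an arm $a_m^t\in[K]$, observes its reward, and then exchanges messages with its neighbors in $G_t$. Information travels one edge per round. As in \cite{WX}, a client may forward everything it has received. Clients know their labels and $M,K,T,\epsilon,\rho$.

A reward $X_i^m$ of arm $i$ at client $m$ has a fixed law with mean $\mu_i^m$. Rewards are independent of one another and of the weights and graphs. An \emph{instance} is a choice of these laws. It is \emph{homogeneous} if $\mu_i^m$ does not depend on $m$.

\begin{assumption}[Moments]\label{as:mom}
For some $\epsilon\in(0,1]$ and $\rho>0$, we have $\E|X_i^m-\mu_i^m|^{1+\epsilon}\le\rho$ for all $i,m$.
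\end{assumption}

\begin{assumption}[Range of the Means]\label{as:range}
All $\mu_i^m$ lie in $[0,1]$, and $\rho\ge1$.
\end{assumption}

The condition $\rho\ge1$ can be met by increasing $\rho$. The range condition is not among the displayed assumptions of \cite{WX}, but it is invoked in the regret decomposition in the proof of their Theorem~4.1, which their other proofs reuse.

Let $\mu_i=\frac1M\sum_m\mu_i^m$ and $\Delta_i=\max_k\mu_k-\mu_i$. The individual and total regrets are
\[
R_T^m=\sum_{t=1}^T\Delta_{a_m^t},\qquad \Reg_T=\sum_{m=1}^MR_T^m .
\]
The definition in \cite{WX} is $\Reg_T/M$, but the factors $M^{1-1/\alpha+\zeta}$ and $M$ in that paper come from summing over clients. We therefore read those rates as bounds on $\Reg_T$, which is the stronger reading.

\section{Analyses on Random Graphs}\label{sec:graphs}

Fix a client $m$. Let $S_0=\{m\}$, and let $S_t$ consist of $S_{t-1}$ and its neighbors in $G_t$. We call the clients in $S_t$ \emph{informed}. For real $n\le M$, put
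\[
N_t=|S_t|,\qquad \tau(n)=\min\{t\ge0:N_t\ge n\},\qquad d_j=\min\{t\ge0:j\in S_t\}.
\]
Conversely, let $I_t^m$ be the set of clients, including $m$, from which a message first sent in round~$1$ can reach $m$ by the end of round $t$. Reversing the order of $G_1,\dots,G_t$ shows that
\begin{equation}\label{eq:rev}
\text{for each $t$, the sets $I_t^m$ and $S_t$ have the same law given the weights.}
\end{equation}
Both sets increase with $t$, so the first time at which $|I_t^m|\ge n$ has the same conditional law as $\tau(n)$. The lemmas of this section are proved in Appendix~\ref{app:graphs}.

\subsection{Delay under Arbitrary Weights}

\begin{lemma}\label{lem:basic}
Under Assumption~\ref{as:min}, the following hold for every realization of the weights and every starting client.
\begin{enumerate}
\item[(a)] $\Eh[\tau(n)-\tau(n/2)]\le C$ for $1\le n\le M/2$.
\item[(b)] $\Eh d_j\le\Eh\tau(M/2)+C$ for all $j$. For $0<\delta\le1/2$,
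\[\Eh\tau((1-\delta)M)\le\Eh\tau(M/2)+C\log(1/\delta).\]
\item[(c)] $\Eh\tau(M)\le C\log M$.
\end{enumerate}
\end{lemma}

\subsection{Speed-up through Hubs}

As the informed set grows, it meets heavier vertices, and these make it grow faster. We measure this effect by the truncated second moment $Q(x)=\E[(h\wedge x)^2]$, and define
\[
D(n)=1+\int_1^n\frac{dx}{x\log(1+Q(x)/\theta)},\qquad n\ge1.
\]
Since $Q$ is nondecreasing and $Q(x)\le\theta x$, we have $D(n)\to\infty$ and
\begin{equation}\label{eq:Dprop}
D(n)\le C\log(2n),\qquad D(n^\lambda)\le\lambda D(n)\quad(\lambda\ge1).
\end{equation}
Under Assumption~\ref{as:tail},
\begin{equation}\label{eq:karamata}
\lim_{x\to\infty}\frac{\log Q(x)}{\log x}=1-\omega,\qquad \E h^{1+a}<\infty\quad(0<a<\omega).
\end{equation}
This is clear if $\E h^2<\infty$. Otherwise, Karamata's theorem \cite{Res} shows that $Q(x)=\int_0^x2y\,\P(h>y)\,dy$ is regularly varying with index $2-\alpha$.

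For $\omega<1$ it follows that $D(n)\sim\log\log n/(1-\omega)$. The exact time scale is
\[
D_*(n)=\begin{cases}\log\log n/\log(1/\omega),&\omega<1,\\ D(n),&\omega=1.\end{cases}
\]
Thus $D_*(n)\asymp D(n)$ for large $n$, and $D_*(n')\sim D_*(n)$ whenever $\log n'\sim\log n\to\infty$. If $\P(h>x)\sim cx^{-2}$, then $Q(x)\sim2c\log x$ and $D_*(n)\sim\log n/\log\log n$. If $\E h^2<\infty$, then $D_*(n)\sim\log n/\log(1+\E h^2/\theta)$.

\begin{lemma}\label{lem:fast}
Under Assumption~\ref{as:min}, $\E\tau(n)\le CD(n)$ for $1\le n\le M/2$. If Assumption~\ref{as:tail} also holds, then $\E\tau(n)\le(1+o(1))D_*(n)$ as $n\to\infty$, uniformly in $M\ge n^{4/\omega}$.
\end{lemma}

\begin{lemma}\label{lem:slow}
Under Assumptions~\ref{as:tail} and~\ref{as:min}, for every $\eta\in(0,1)$,
\[
\lim_{n\to\infty}\ \sup_M\ \P\big(N_{\lfloor(1-\eta)D_*(n)\rfloor}\ge n\big)=0 .
\]
\end{lemma}

\paragraph{Comparison to earlier work on graphs}
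Lemma~3.3 of \cite{WX} bounds the time to inform everyone by $O((\log M)^2)$ with high probability. Flooding in other evolving graphs is studied in \cite{CMPS}. Doubly logarithmic distances, and the constant $1/\log\frac1{\alpha-1}$, are familiar from static scale-free graphs \cite{CL,HHZ}. The proof of Lemma~\ref{lem:slow} adapts the truncated path counting of that literature \cite{DMM} to time-ordered paths.

\section{Homogeneous Rewards}\label{sec:hom}

\subsection{Algorithm}

The algorithm, HT-SE (Heavy-Tailed Scouting and Elimination), runs two procedures side by side. Phased elimination removes bad arms with high confidence, but it must wait for messages to cross the network. Scouting gives each client a reasonable arm to play while it waits.

Let $\psi_b(x)=\max\{-b,\min\{x,b\}\}$ denote clipping at level $b$. Put
\[
q=\frac{\epsilon}{1+\epsilon},\qquad b(\delta)=(4\rho/\delta)^{1/\epsilon},\qquad \Lambda=\log(2KT^2).
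\]

\paragraph{Transmission.} In every round, each client sends its neighbors all records that it has created or received. The records are the scouting pairs, instructions and reports defined next, each labeled with its author.

\paragraph{Scouting.} In round $1$, each client $j$ pulls a uniformly random arm $J_j$, receives $X_j$, and records the pair $(J_j,X_j)$. After round $t$, client $m$ holds the pairs of the $k=|I_t^m|-1$ other clients in $I_t^m$. Its \emph{guess} is
\begin{equation}\label{eq:guess}
\hat a_m(t)=\arg\max_{i\in[K]}\sum_{j\in I_t^m\setminus\{m\}}\one\{J_j=i\}\,\psi_{b(\tilde\delta_k)}(X_j),
\qquad
\tilde\delta_k=\Big(\frac{4(4\rho)^{1/\epsilon}K\log(2Kk)}{k}\Big)^{q}.
\end{equation}
Ties go to the smallest index, and the guess is arm $1$ if $k=0$.

\paragraph{Arm selection.} Client $1$ acts as coordinator and communicates only through the graphs $G_t$. It issues \emph{instructions} $(r,A_r,f_r)$, consisting of a phase number, a set of active arms and a fallback arm $f_r\in A_r$. Everyone adopts $(1,[K],1)$ after round~$1$. A client is \emph{in phase $r$} while $r$ is the number of its newest instruction. Set
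\[
\delta_r=2^{-r},\qquad n_r=4\Lambda\,b(\delta_r)/\delta_r,\qquad \ell_r=\lceil |A_r|n_r/M\rceil .
\]
The first $\ell_r$ rounds that a client spends in phase $r$ are its \emph{slots}. In each slot it makes a fresh random choice: for each $i\in A_r$, it \emph{probes} (pulls) arm $i$ with probability $n_r/(M\ell_r)$. With the remaining probability it is \emph{idle}. It is also idle once its slots are used up. An idle client pulls its current guess if the guess lies in $A_r$, and pulls $f_r$ otherwise. Rewards from idle rounds are discarded.

\paragraph{Information update.} After its last slot, client $m$ creates a \emph{report} $(Y^r_{m,i})_{i\in A_r}$. Here $Y^r_{m,i}$ is the sum of its rewards from phase-$r$ probes of arm $i$, each clipped at $b(\delta_r)$. A client that receives a newer instruction abandons any unfinished phase.

At the end of the first round in which the coordinator holds phase-$r$ reports from a set $V_r$ of at least $(1-\delta_r)M$ clients, it issues the next instruction by \textbf{Rule 1}:
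\[
\hat\mu_i^r=\frac1{n_r}\sum_{m\in V_r}Y^r_{m,i},\qquad
f_{r+1}=\arg\max_{i\in A_r}\hat\mu_i^r,\qquad
A_{r+1}=\{i\in A_r:\hat\mu_i^r\ge\hat\mu^r_{f_{r+1}}-12\delta_r\}.
\]

\begin{algorithm}[ht]
\caption{HT-SE, at client $m$}
Pull a uniformly random arm, record the scouting pair, and exchange records over $G_1$\;
Adopt the instruction $(1,[K],1)$\;
\For{$t=2,\dots,T$}{
Let $(r,A_r,f_r)$ be the newest instruction held\;
If a slot of phase $r$ remains, use it to draw a probe or an idle round; otherwise be idle\;
If idle, pull $\hat a_m(t-1)$ when it lies in $A_r$, and $f_r$ when it does not\;
If this was the last slot of phase $r$, create the report\;
Exchange records over $G_t$\;
If $m=1$ and at least $(1-\delta_r)M$ phase-$r$ reports are held, apply Rule 1\;
}
\end{algorithm}

\paragraph{Comparison with prior works}
Phased elimination comes from \cite{EMM,AO}. Its distributed and federated forms appear in \cite{WHCW,SS}, and the latter also samples clients. Leader-based coordination is used in \cite{WPAJR,WX}, and truncated estimators in \cite{BCL}. Two further features produce the optimal additive term. A phase ends when enough reports have arrived, so no client waits out a high-probability delay bound containing $\log T$. Also, Rule~1 ensures that a guess is overruled only by a better arm, so waiting becomes cheap after a client has heard from about $K\log K$ others.

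\subsection{Regret Analyses}

\begin{theorem}[Upper bound]\label{thm:hom}
Let Assumptions~\ref{as:min}--\ref{as:range} hold, with homogeneous rewards. Under HT-SE, every client $m$ satisfies
\begin{equation}\label{eq:main}
\E R_T^m\le\frac{288\log(2KT^2)}{M}\sum_{i:\Delta_i>0}\Big(\frac{144\rho}{\Delta_i}\Big)^{1/\epsilon}+\Gamma(M,K),
\end{equation}
where $\Gamma(M,K)$ depends on neither $T$ nor the instance, and has the following properties.
\begin{enumerate}
\item[(a)] $\Gamma(M,K)\le CD(K)$ for all $M,K$.
\item[(b)] Under Assumption~\ref{as:tail}, $\Gamma(M,K)\le(1+o(1))D_*(K)$ as $K\to\infty$, uniformly in $M\ge K^{5/\omega}$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof Sketch]
Arms active in phase $r$ have gap $O(2^{-r})$, and probes are shared evenly. This gives the first term. A client is idle for $O(D(M)+r)$ rounds of phase $r$ on average, which costs $O(D(M))$ in total. That suffices when $K\log K$ is of order $\sqrt M$ or more. For smaller $K$, the expected gap of the guess decays polynomially in $|I_t^m|/(K\log K)$. The idle cost is then the time needed to hear from $O(K\log K)$ clients, plus a constant. Appendix~\ref{app:upper} gives the full proof.
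\end{proof}

Call an algorithm \emph{consistent} on a class of instances if, for fixed $M$ and $K$, it has $\E\Reg_T\le T^{o(1)}$ on each of them. For $0<\Delta\le1/4$, let $\mathcal I_\Delta$ be the class of homogeneous instances that satisfy Assumptions~\ref{as:mom} and~\ref{as:range} and whose nonzero gaps are all at least $\Delta$. Put $H=K(\rho/\Delta)^{1/\epsilon}$.

\begin{theorem}[Lower bounds]\label{thm:lower}
Let Assumptions~\ref{as:tail} and~\ref{as:min} hold, and let $\rho\ge1$. The following hold even if the clients share randomness and know all weights and graphs in advance.
\begin{enumerate}
\item[(a)] Consider the $K$ instances in which one arm always pays $1$ and the others pay $0$. For every algorithm, the maximum of $\E\Reg_T/M$ over them is at least $c\min\{T,D(K)\}$. It is also at least $(1-o(1))\min\{T,D_*(K)\}$ as $K\to\infty$, uniformly in $M$, $T$ and the algorithm.
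\item[(b)] For any $\Delta_2,\dots,\Delta_K\in(0,1/4]$, there is a homogeneous instance with these gaps on which every algorithm consistent on $\bigcup_\Delta\mathcal I_\Delta$ satisfies
\[
\liminf_{T\to\infty}\frac{\E\Reg_T}{\log T}\ge\frac14\sum_{i=2}^K\Big(\frac{\rho}{4\Delta_i}\Big)^{1/\epsilon}.
\]
\item[(c)] If $T\ge H^4$, every algorithm has $\sup_{\mathcal I_\Delta}\E\Reg_T\ge cH\log T$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof Sketch]
Fewer than $t|I^m_{t-1}|$ pulls can influence client $m$ in round $t$. While this number is much smaller than $K$, the paying arm has probably not been found, and Lemma~\ref{lem:slow} gives (a). Parts (b) and (c) use the standard change of measure for heavy tails \cite{BCL,DP}. See Appendix~\ref{app:lower}.
\end{proof}

\begin{corollary}[Minimax regret]\label{cor:minimax}
Let Assumptions~\ref{as:tail} and~\ref{as:min} hold, and let $R^*$ be the infimum over algorithms of $\sup_{\mathcal I_\Delta}\E\Reg_T/M$. For all $M,K\ge2$, $0<\Delta\le1/4$ and $T\ge H^4$,
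\[
R^*\asymp\frac{K(\rho/\Delta)^{1/\epsilon}\log T}{M}+D(K).
\]
If moreover $M\ge\max\{K^{5/\omega},H\log T\}$, then $R^*=(1+o(1))D_*(K)$ as $K\to\infty$.
\end{corollary}

\begin{proof}
Since $T\ge K^4$, we have $\log(2KT^2)\asymp\log T$ and $\min\{T,D(K)\}\asymp D(K)$. Also $T\ge D_*(K)$ for large $K$. Now combine Theorem~\ref{thm:hom} with Theorem~\ref{thm:lower}(a),(c). In the last regime, the first term of \eqref{eq:main} is $O(1)$, whereas $D_*(K)\to\infty$.
\end{proof}

Removing $M$ from the coefficient of $\log T$ does not require Assumption~\ref{as:range}.

\begin{proposition}[Arbitrary means]\label{prop:unb}
Let Assumptions~\ref{as:min} and~\ref{as:mom} hold, with homogeneous rewards and any $\rho>0$. Put $\Theta_i=2+(\rho/\Delta_i^{1+\epsilon})^{1/\epsilon}$. The variant of HT-SE in Appendix~\ref{app:unb} satisfies
\[
\E\Reg_T\le C\sum_{i:\Delta_i>0}\Delta_i\big(\Theta_i\log(KT)+M\log M\,\log\Theta_i\big).
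\]
\end{proposition}

\paragraph{Comparison with existing literature on homogeneous MA-MAB}
Summing \eqref{eq:main} over clients improves the coefficient of $\log T$ in \cite[Theorem~4.2]{WX} by a factor of order $M^{1-1/\alpha+\zeta}$, without conditioning on a good event.

The closest work on the additive term is that of Barnea, Lancewicki and Mansour \cite{BLM}. For bounded rewards on an arbitrary fixed connected graph, they obtain per-client additive terms $O(K^2+K\sqrt{\log T})$ and $O(K+\mathrm{diam}\cdot\log K)$. They also prove a worst-case additive lower bound $\Omega(\sqrt K)$, which is the precedent for Theorem~\ref{thm:lower}(a). Their graphs differ from those studied here, where the upper and lower bounds on the additive term match.

\section{Heterogeneous Rewards}\label{sec:het}

\subsection{Algorithm}

HT-SE needs no change. All clients probe an active arm with the same probability, so Rule~1 weights them equally, and the missing reports shift the mean of $\hat\mu_i^r$ by at most $\delta_r$.

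Scouting also remains valid. The weights are exchangeable, so given its size, $I_t^m\setminus\{m\}$ is a uniformly random set of other clients. The guess therefore estimates the globally best arm before most clients have been heard from.

\subsection{Regret Analysis}

\begin{theorem}\label{thm:het}
Let Assumptions~\ref{as:min}--\ref{as:range} hold, with arbitrary local means $\mu_i^m\in[0,1]$. Then HT-SE satisfies all conclusions of Theorem~\ref{thm:hom}. Consequently, Corollary~\ref{cor:minimax} remains true when heterogeneous instances are admitted to $\mathcal I_\Delta$.
\end{theorem}

Appendix~\ref{app:upper} proves the upper bound in this generality. The lower bounds carry over because the class of instances has only grown.

\begin{remark}[Role of the random weights]
The expectation includes the weights, which the model draws independently of the instance. The analysis of scouting relies on this. We make no claim for local means chosen after the weights are revealed.
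\end{remark}

In this setting some restriction on the means is necessary.

\begin{proposition}\label{prop:hetlow}
Let $K=2$ and $\rho\ge1$. Suppose an algorithm is consistent on all instances satisfying Assumption~\ref{as:mom}, with unrestricted local means. On the instance in which arm $1$ always pays $1$ and arm $2$ always pays $0$,
\[
\liminf_{T\to\infty}\frac{\E\Reg_T}{\log T}\ge\frac{M}{\log(32M^2)}.
\]
\end{proposition}

\paragraph{Comparison with the existing work}
Theorem~\ref{thm:het} improves the coefficient of $\log T$ in \cite[Theorem~5.1]{WX} by a factor of order at least $M$.

For bounded rewards on Erd\H{o}s--R\'enyi graphs with edge probability $p$, Liu et al.\ \cite{LQYX} obtain total regret $O(\sum_i\Delta_i^{-1}\log T+KM\log T/p)$. The two models overlap at constant weights, where $p\asymp1/M$. There their additive term is $KM^2\log T$ and ours is $M\log K$. Their algorithm does use shorter messages, and it covers other base graphs.

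Peng \cite{Peng} floods balanced samples from all clients to track non-stationary bounded rewards. That bound charges each client a high-probability flooding time, a cost that scouting avoids in the stationary problem.

\section{Conclusion and Future Work}\label{sec:concl}

With bounded means, the optimal regret of a client under fully heavy-tailed dynamics is, up to constants, a $1/M$ share of the centralized regret plus the time needed to hear from $K$ other clients. This holds for both homogeneous and heterogeneous rewards.

Three questions remain. We have not found the best constant in front of $\log T$. The term $D(K)$ is optimal in the worst case over instances, and a finer dependence on the gaps may be possible. Finally, we use the unrestricted messages that the model allows, and we do not know whether short messages can achieve the same additive term.

\appendix

\section{Proofs for Section~\ref{sec:graphs}}\label{app:graphs}

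Let $W_t=\sum_{j\in S_t}h_j\ge c_hN_t$ and $U_t=\log W_t$. For $u\ge0$, put
\[
g(u)=\log(1+Q(e^u)/\theta),\qquad \Phi(u)=\int_0^u\frac{ds}{g(s)}.
\]
Then $D(n)=1+\Phi(\log n)$. The function $g$ is nondecreasing, and $0<g(0)\le g(u)\le u+1$.

We use three elementary facts. First, given the weights and $G_1,\dots,G_t$, the clients $j\notin S_t$ join $S_{t+1}$ independently. Since $1-\min\{1,z\}\le e^{-z}$, client $j$ joins with probability at least
\begin{equation}\label{eq:join}
1-\exp\big(-h_jW_t/(\theta M)\big).
\end{equation}
Second, if $Z$ is a sum of independent $[0,x]$-valued variables with $\E Z\ge\lambda$, the Chernoff bound gives
\begin{equation}\label{eq:chernoff}
\P(Z<(1-\eta)\lambda)\le\exp\big(-\eta^2\lambda/(2x)\big),\qquad 0<\eta<1.
\end{equation}
The third is a \emph{counting principle}. Suppose certain times are marked, based on the past. Suppose that each marked time is a success with conditional probability at least $\pi$, and that at most $k$ successes can occur. Then the expected number of marked times is at most $k/\pi$, by taking the expectation of the number of successes.

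\subsection{Proof of Lemma~\ref{lem:basic}}

\begin{lemma}\label{lem:count}
Under Assumption~\ref{as:min}, for every $a>0$ there is $C_a$ such that, for all weights and all $1\le n\le M/2$,
\[
\Eh\#\{t:W_t\ge an,\ N_t<n\}\le C_a.
\]
\end{lemma}

\begin{proof}
At such a time, at least $M/2$ clients are uninformed. By \eqref{eq:join} and concavity, the conditional mean of $N_{t+1}-N_t$ is at least
\[
\tfrac M2\big(1-e^{-c_han/(\theta M)}\big)\ge c_an,\qquad c_a=\tfrac12(1-e^{-c_ha/\theta}).
\]
By \eqref{eq:chernoff}, the increase is at least $c_an/2$ with probability at least $1-e^{-c_a/8}$. This can happen at most $1+2/c_a$ times while $N_t<n$. Apply the counting principle.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
Part (a) is Lemma~\ref{lem:count} with $a=c_h/2$.

From time $\tau(M/2)$ on, \eqref{eq:join} shows that an uninformed client stays uninformed in each round with probability at most $e^{-c}$, where $c=c_h^2/(2\theta)$. So it is uninformed $k$ rounds later with probability at most $e^{-ck}$. By Markov's inequality, more than $\delta M$ clients are then uninformed with probability at most $\min\{1,e^{-ck}/\delta\}$. Summing these two bounds over $k\ge0$ proves (b).

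For (c), iterate (a), using $\tau(n)=0$ for $n\le1$, and then apply (b) with $\delta=1/(2M)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:fast}}

\paragraph{Regular weights.}
Fix $\eta\in(0,1/8]$. Call the weights \emph{regular} if
\[
\sum_j(h_j\wedge x)^2\ge(1-\eta)MQ(x)\qquad\text{for all }1\le x\le M^{1/3}.
\]
It suffices to have this inequality with $\eta/2$ in place of $\eta$ at the points $x=(1+\eta/4)^k\le M^{1/3}$, $k\ge0$. Indeed, $Q(\lambda x)\le\lambda^2Q(x)$ for $\lambda\ge1$, and $(1-\eta/2)(1+\eta/4)^{-2}\ge1-\eta$.

By \eqref{eq:chernoff}, each of these $O_\eta(\log M)$ inequalities fails with probability at most $\exp(-\eta^2Q(1)M^{1/3}/8)$. By Lemma~\ref{lem:basic}(c), irregular weights thus contribute $O_\eta(1)$ to $\E\tau(n)$. From now on, fix regular weights.

\paragraph{One round of growth.}
Let $\kappa=\eta\min\{\theta,Q(1)\}\le1$. Suppose that $x$ is determined by the past and satisfies
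\begin{equation}\label{eq:xcond}
1\le x\le M^{1/3},\qquad xW_t\le\kappa M.
\end{equation}
Put $\tilde h_j=h_j\wedge x$. Since $\tilde h_jW_t/(\theta M)\le\eta$, the bound \eqref{eq:join} is at least $(1-\eta)\tilde h_jW_t/(\theta M)$. Moreover,
\[
\sum_{j\in S_t}\tilde h_j^2\le xW_t\le\eta MQ(x).
\]
Hence $\sum_{j\in S_{t+1}\setminus S_t}\tilde h_j$ has conditional mean at least $(1-3\eta)W_tQ(x)/\theta$. Apply \eqref{eq:chernoff}, and then the inequality $\log(1+ay)\ge a\log(1+y)$ for $a\in[0,1]$. For some $c_\eta>0$, we obtain
\begin{equation}\label{eq:step}
U_{t+1}\ge U_t+(1-4\eta)g(\log x)
\quad\text{with conditional probability at least }1-e^{-c_\eta W_tQ(x)/x}.
\end{equation}
Call time $t$ a success if this inequality for $U_{t+1}$ holds.

We must count the times $t<\tau(n)$. For any fixed $u_0$, those with $U_t<u_0$ have $N_t<n\wedge(e^{u_0}/c_h)$. By Lemma~\ref{lem:basic}(a), their expected number is $O_{u_0}(1)$. Put $v=\log(\kappa M)$. The times with $U_t\ge v\wedge\log n$ have $W_t\ge\kappa n$, so their expected number is $O_\eta(1)$ by Lemma~\ref{lem:count}. It remains to count the times with $u_0\le U_t<v\wedge\log n$.

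\paragraph{The bound $CD(n)$.}
Take $\eta=1/8$ and $u_0=1$. In both cases below, $x$ satisfies \eqref{eq:xcond} and $x\le W_t$. The success probability is therefore at least a positive constant.

If $u=U_t<v/2$, take $x=e^{u/2}$. A success raises $U_t$ by at least $\gamma=g(u/2)/2$, and $\gamma\le u$. For $s\in[u,u+\gamma]$ we have $g(s/4)\le g(u/2)$. So a success raises $\Phi(U_t/4)$ by at least $1/8$, and there are at most $1+8\Phi(\log n)$ such successes.

If $U_t\ge v/2$, put $z=v-U_t$ and take $x=e^{z/2}$. Here $0<z\le v/2\le\log n$. A success lowers $z$ by at least $g(z/2)/2$. It therefore makes $z$ nonpositive or lowers $\Phi(z/2)$ by at least $1/4$. There are at most $1+4\Phi(\log n)$ such successes.

The counting principle now gives $\E\tau(n)\le CD(n)$.

\paragraph{The leading constant.}
Let $M\ge n^{4/\omega}$, fix $0<\beta<1/\omega$, and take $x=W_t^\beta$. For $1\le W_t<n$ we have $x\le M^{1/4}$ and $xW_t\le M^{1/2}$. So \eqref{eq:xcond} holds once $n$ is large. By \eqref{eq:karamata},
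\[
W_tQ(x)/x=W_t^{1-\beta\omega+o(1)}\to\infty\qquad\text{as }W_t\to\infty.
\]
For large $u_0\ge1$, the success probability in \eqref{eq:step} is thus at least $1-\eta$.

Suppose $\omega<1$, and take $1<\beta<1/\omega$. Then $1+\beta(1-\omega)>\beta$, and $g(u)/u\to1-\omega$. For small $\eta$ and large $u_0$, a success therefore gives $U_{t+1}\ge\beta U_t$. Hence
\[
\E\tau(n)\le\frac{\log\log n}{(1-\eta)\log\beta}+O_{\eta,\beta}(1).
\]
Divide by $D_*(n)$ and let $n\to\infty$, then $\eta\downarrow0$, and then $\beta\uparrow1/\omega$.

Suppose $\omega=1$, and take $\beta=1-\eta$. For large $u_0$ and $u=U_t\ge u_0$, the guaranteed increase $\gamma=(1-4\eta)g(\beta u)$ is at most $\eta u$. Then $\beta^2s\le\beta u$ for $s\in[u,u+\gamma]$, so a success raises $\Phi(\beta^2U_t)$ by at least $\beta^2(1-4\eta)$. Hence
\[
\E\tau(n)\le\frac{\Phi(\log n)}{(1-\eta)^3(1-4\eta)}+O_\eta(1).
\]
Divide by $D(n)$ and let $n\to\infty$, then $\eta\downarrow0$. \qed

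\subsection{Proof of Lemma~\ref{lem:slow}}

Fix $\beta>1/\omega$, $a\in(1/\beta,\omega)$ and $y_0\ge\max\{e,\theta\}$. For $s\ge1$, define
\[
x_s=y_{s-1}^\beta,\qquad y_s=y_{s-1}\big(1+Q(x_s)/\theta\big).
\]
A \emph{chain} consists of distinct clients $m=j_0,j_1,\dots,j_k$, with $k\ge0$, and times $1\le t_1<\dots<t_k$. For each $l\in[k]$, we require that $\{j_{l-1},j_l\}$ be an edge of $G_{t_l}$ and that $h_{j_l}\le x_{t_l}$. Let $L_t$ be the sum of $h_{j_k}$ over all chains whose times lie in $[t]$.

For fixed times there are at most $M^k$ choices of clients, and their weights are independent. Bound each edge probability by $h_{j_{l-1}}h_{j_l}/(\theta M)$. In the resulting product $h_{j_0}$ appears once, and every other weight appears twice. Since $\E[h^2\one\{h\le x\}]\le Q(x)$,
\[
\E L_t\le\theta\sum_{F\subseteq[t]}\prod_{s\in F}\frac{Q(x_s)}\theta=\theta\prod_{s=1}^t\Big(1+\frac{Q(x_s)}\theta\Big)\le y_t .
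\]

Let $\mathcal B$ be the event that, for some $s\ge1$, a client first informed in round $s$ has weight above $x_s$. Take the earliest such $s$, and trace back how that client was informed. It is adjacent in $G_s$ to the end of a chain that has times in $[s-1]$ and does not contain it. The same computation, with one more edge, gives
\[
\P(\mathcal B)\le\sum_{s\ge1}\frac{y_{s-1}}\theta\,\E[h\one\{h>x_s\}]
\le\frac{\E h^{1+a}}\theta\sum_{s\ge0}y_s^{1-a\beta}\le C_{a,\beta}\,y_0^{1-a\beta}.
\]
The last step uses $y_s\ge y_0e^{sg(0)}$ and $a\beta>1$.

Outside $\mathcal B$, every client in $S_t$ is the end of a chain with times in $[t]$, so $c_hN_t\le L_t$. For every $M$, therefore,
\begin{equation}\label{eq:slow}
\P(N_t\ge n)\le C_{a,\beta}\,y_0^{1-a\beta}+y_t/(c_hn).
\end{equation}

Let $t=\lfloor(1-\eta)D_*(n)\rfloor$ and $u_s=\log y_s$, so that $u_{s+1}=u_s+g(\beta u_s)$. We choose $\beta$ so that $y_t=o(n)$ for every large fixed $y_0$.

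If $\omega<1$, choose $\beta>1/\omega$ with $(1-\eta)\log\beta<\log(1/\omega)$. Since $1+\beta(1-\omega)<\beta$, for large $y_0$ we have $u_{s+1}\le\beta u_s$ for all $s$. So $u_t\le\beta^tu_0=o(\log n)$.

If $\omega=1$, choose $\beta=1+\eta$. Monotonicity of $g$ gives $\Phi(\beta u_{s+1})-\Phi(\beta u_s)\le\beta$. For large $n$,
\[
\Phi(\beta u_t)\le\Phi(\beta u_0)+(1-\eta^2)D(n)\le\Phi(\log n),
\]
and so $y_t\le n^{1/\beta}$.

In both cases, let $n\to\infty$ and then $y_0\to\infty$ in \eqref{eq:slow}. \qed

\section{Proofs of Theorems}

\subsection{Proof of Theorems~\ref{thm:hom} and~\ref{thm:het}}\label{app:upper}

Assume only Assumptions~\ref{as:min}--\ref{as:range}. For the analysis, let the algorithm continue past round $T$ with the same parameters. Let $s_r$ be the round at whose end instruction $r$ is issued, with $s_1=1$. Each phase takes at least one round, so only phases $r\le T$ affect the regret.

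We generate the randomness of phase $r$ in advance as an independent table $\Xi_r$. For every client and slot number, it holds a uniform variable that decides the probe, and one reward for each arm. This does not change the law of the process. Let $\mathcal H_r$ be generated by the weights, all graphs, all scouting pairs and $\Xi_1,\dots,\Xi_{r-1}$.

Until instruction $r+1$ is issued, the times at which phase-$r$ reports are created and delivered depend only on the graphs, $s_r$ and $\ell_r$. By induction on $r$,
\begin{equation}\label{eq:meas}
A_r,\ \ell_r,\ s_r,\ s_{r+1}\text{ and }V_r\text{ are $\mathcal H_r$-measurable, while $\Xi_r$ is independent of $\mathcal H_r$.}
\end{equation}

\begin{lemma}[Clipping]\label{lem:clip}
Let $\delta>0$ and $b=b(\delta)$.
\begin{enumerate}
\item[(a)] Every reward $X$ satisfies $|\E\psi_b(X)-\E X|\le\delta$ and $\E[\psi_b(X)^2]\le\delta b$.
\item[(b)] Let $Y$ be a sum of independent $[-b,b]$-valued variables whose second moments add up to at most $n\delta b$. Then
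\[\P(|Y-\E Y|>n\delta)\le2e^{-n\delta/(4b)}.\]
The same bound holds for any variable with the same mean whose moment generating function is everywhere at most that of $Y$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\E|X|^{1+\epsilon}\le2^\epsilon(\rho+1)\le4\rho$. So the bias is at most $4\rho b^{-\epsilon}=\delta$, and the second moment is at most $4\rho b^{1-\epsilon}=\delta b$.

In (b), the centered terms are bounded by $2b$. Bernstein's inequality bounds the probability by
\[
2\exp\Big(-\frac{n^2\delta^2}{2n\delta b+4n\delta b/3}\Big)\le2e^{-n\delta/(4b)}.
\]
Its proof uses only an upper bound on the moment generating function, which gives the last claim.
\end{proof}

\begin{lemma}[Elimination]\label{lem:elim}
There is an event $\mathcal E$ with $\P(\mathcal E)\ge1-1/T$ on which, for all $r\le T$,
\[
\Delta_i\le36\delta_r\quad\text{for }i\in A_r,\qquad\qquad \Delta_{f_r}\le\Delta_i\quad\text{for }i\notin A_r .
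\]
\end{lemma}

\begin{proof}
Condition on $\mathcal H_r$ and fix $i\in A_r$. By \eqref{eq:meas}, $n_r\hat\mu_i^r$ is a sum of $|V_r|\ell_r$ independent terms. Each is a clipped reward with probability $n_r/(M\ell_r)$ and is zero otherwise. Their second moments add up to at most $n_r\delta_rb(\delta_r)$, and
\[
\E[\hat\mu_i^r\mid\mathcal H_r]=\frac1M\sum_{m\in V_r}\E\psi_{b(\delta_r)}(X_i^m).
\]
This is within $2\delta_r$ of $\mu_i$. Clipping accounts for at most $\delta_r$. So do the missing clients, since there are at most $\delta_rM$ of them and their means lie in $[0,1]$.

By Lemma~\ref{lem:clip}(b), $|\hat\mu_i^r-\mu_i|\le3\delta_r$ except with probability $2e^{-\Lambda}=1/(KT^2)$. Let $\mathcal E$ be the event that this holds for all $r\le T$ and $i\in A_r$.

On $\mathcal E$, estimated differences in phase $r$ are accurate to $6\delta_r$. Hence optimal arms are never removed, and $\Delta_{f_{r+1}}\le6\delta_r$. An arm that survives phase $r$ has gap at most $18\delta_r=36\delta_{r+1}$. An arm removed in a phase $r'\le r$ has gap above $6\delta_{r'}\ge\Delta_{f_{r+1}}$. This proves both claims for phases after the first. For the first phase they are trivial.
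\end{proof}

Fix a client $m$. Let $Z_r$ be the number of its idle rounds in phase $r$, and let $\mathcal S$ be generated by all scouting pairs.

\begin{lemma}[Idle rounds]\label{lem:idle}
For all $r\ge1$, we have $\E[Z_r\mid\mathcal S]\le C(D(M)+r)$.
\end{lemma}

\begin{proof}
Define three delays.
\begin{itemize}
\item $\sigma$ is the number of rounds after $s_r$ until a message from the coordinator has reached at least $(1-\delta_r/2)M$ clients.
\item $\sigma'$ is the number of rounds after $s_r+\sigma+\ell_r$ until messages held at that time by at least $(1-\delta_r/2)M$ clients have reached the coordinator.
\item $\sigma''$ is the number of rounds after $s_{r+1}$ until instruction $r+1$ reaches $m$.
\end{itemize}
Unless instruction $r+1$ has already been issued, the clients in the first group have created their reports by round $s_r+\sigma+\ell_r$. The first two groups have at least $(1-\delta_r)M$ members in common. Therefore
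\[
s_{r+1}-s_r\le\sigma+\ell_r+\sigma'.
\]
Client $m$ thus spends at most $\sigma+\ell_r+\sigma'+\sigma''$ rounds in phase $r$. At most $\sigma+\sigma'+\sigma''$ of them come after its slots.

Each delay starts at a stopping time. Given the weights, the later graphs are independent of the past, which includes $\mathcal S$. By \eqref{eq:rev} and Lemma~\ref{lem:basic}(b), each delay has conditional mean at most $\Eh\tau(M/2)+Cr$, with client $1$ as the starting client. In particular, all $s_r$ are finite almost surely. The weights are independent of $\mathcal S$, so Lemma~\ref{lem:fast} gives
\[
\E[\sigma+\sigma'+\sigma''\mid\mathcal S]\le C(D(M)+r).
\]
Finally, given $\mathcal H_r\supseteq\mathcal S$, the expected number of idle slots is at most $\ell_r-|A_r|n_r/M<1$.
\end{proof}

Let $\hat a_m(\infty)$ be the guess \eqref{eq:guess} computed from all $M-1$ other clients. It is $\mathcal S$-measurable.

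\begin{lemma}[Scouting]\label{lem:scout}
There is a constant $C_0\ge2$ such that, with $K_0=C_0K\log K$ and $\phi(n)=\min\{1,(K_0/n)^{q/2}\}$,
\[
\E\big[\Delta_{\hat a_m(t)}\ \big|\ |I_t^m|\big]\le\phi(|I_t^m|),\qquad \E\Delta_{\hat a_m(\infty)}\le\phi(M).
\]
\end{lemma}

\begin{proof}
After averaging over the weights, the law of the graph sequence is invariant under permutations of the clients. It is also independent of $\mathcal S$. Given $|I_t^m|=k+1$, the set $I=I_t^m\setminus\{m\}$ is thus a uniform $k$-subset of $[M]\setminus\{m\}$, independent of $\mathcal S$. It suffices to treat a guess computed from such a set, since $k=M-1$ covers $\hat a_m(\infty)$. If $k<K\log K$, then $\phi(k+1)=1$ and there is nothing to prove.

Otherwise, put $\delta=\tilde\delta_k$ and $b=b(\delta)$. Fix an arm $i$, and let $Y_j=\one\{J_j=i\}\psi_b(X_j)$. Maclaurin's inequality says that the average product over the $k$-subsets of a list of positive numbers is at most the $k$th power of their average. Hence, for all real $\lambda$,
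\[
\E\exp\Big(\lambda\sum_{j\in I}Y_j\Big)\le\Big(\frac1{M-1}\sum_{j\ne m}\E e^{\lambda Y_j}\Big)^k .
\]
The right side is the moment generating function of a sum of $k$ independent draws from the uniform mixture of the laws of the $Y_j$, $j\ne m$. That sum has the same mean as $\sum_{j\in I}Y_j$, and each draw has second moment at most $\delta b/K$. So Lemma~\ref{lem:clip}(b) applies with $n=k/K$. By the choice of $\tilde\delta_k$, we have $n\delta/(4b)=\log(2Kk)$.

The mean of $\frac Kk\sum_{j\in I}Y_j$ is within $\delta+1/M$ of $\mu_i$, where $1/M$ accounts for leaving out client $m$. Also $1/M\le1/k\le\delta$. By a union bound, all $K$ estimates are accurate to $3\delta$ except with probability $1/k$. The expected gap of the guess is therefore at most $7\delta$.

Write $k=zK\log K$ with $z\ge1$. Then
\[
K\log(2Kk)/k\le C(1+\log z)/z\le Cz^{-1/2}.
\]
So $7\delta\le Cz^{-q/2}\le(K_0/(k+1))^{q/2}$ for large enough $C_0$. Since all gaps are at most $1$, the lemma follows.
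\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:hom} and~\ref{thm:het}]
Round $1$ and the complement of $\mathcal E$ each contribute at most $1$ to $\E R_T^m$. We bound the remaining regret on $\mathcal E$.

\emph{Probes.} On $\mathcal E$, arm $i$ is probed only in phases with $\delta_r\ge\Delta_i/36$. In any one phase, client $m$ probes it at most $n_r/M$ times in expectation. Since $n_{r+1}\ge2n_r$, an arm with $\Delta_i>0$ contributes at most
\[
\frac{\Delta_i}{M}\sum_{r:\,\delta_r\ge\Delta_i/36}n_r
\le\frac{\Delta_i}M\cdot8\Lambda(4\rho)^{1/\epsilon}\Big(\frac{36}{\Delta_i}\Big)^{1+1/\epsilon}
=\frac{288\Lambda}M\Big(\frac{144\rho}{\Delta_i}\Big)^{1/\epsilon}.
\]
This is the first term of \eqref{eq:main}.

\emph{Idle rounds.} Let $\Gamma_0$ be the expected regret incurred on $\mathcal E$ in idle rounds up to time $T$. Suppose $m$ is idle in round $t+1$ and is in phase $r$. By Lemma~\ref{lem:elim}, on $\mathcal E$ the arm it pulls has gap at most
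\begin{equation}\label{eq:idlegap}
\min\{\Delta_{\hat a_m(t)},\,36\delta_r\}.
\end{equation}

Suppose first that $K_0>\sqrt M$. By Lemma~\ref{lem:idle}, \eqref{eq:Dprop} and $K_0\le K^C$,
\begin{equation}\label{eq:large}
\Gamma_0\le\sum_{r\ge1}36\delta_r\,\E Z_r\le CD(M)\le CD(K_0^2)\le CD(K).
\end{equation}

Now suppose that $K_0\le\sqrt M$. Since $K_0\ge2$, this implies $K_0\le M/2$. Split the idle rounds according to whether $I_t^m=[M]$. By \eqref{eq:idlegap},
\[
\Gamma_0\le\sum_{t\ge1}\E\big[\Delta_{\hat a_m(t)}\one\{|I_t^m|<M\}\big]
+\sum_{r\ge1}\E\big[\min\{\Delta_{\hat a_m(\infty)},36\delta_r\}\,Z_r\big].
\]

By Lemma~\ref{lem:scout} and \eqref{eq:rev}, the first sum is at most $\E\sum_{t\ge0}\phi(N_t)\one\{N_t<M\}$. Divide these times into three groups:
\begin{itemize}
\item those with $N_t<K_0$;
\item those with $2^kK_0\le N_t<2^{k+1}K_0\le M/2$ for some $k\ge0$;
\item the rest, all of which have $N_t>M/4$.
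\end{itemize}
Lemma~\ref{lem:basic}(a),(c) then bounds the first sum by
\[
\E\tau(K_0)+C\sum_{k\ge0}2^{-kq/2}+C\phi(M/4)\log M .
\]

For the second sum, condition on $\mathcal S$ and apply Lemma~\ref{lem:idle}. Using $\min\{x,y\}\le\sqrt{xy}$, Jensen's inequality and Lemma~\ref{lem:scout}, we bound it by
\[
C\sqrt{\phi(M)}\sum_{r\ge1}2^{-r/2}(D(M)+r)\le C\sqrt{\phi(M)}\,\log M .
\]
Since $\phi(M)\le\phi(M/4)\le CM^{-q/4}$, we conclude that
\begin{equation}\label{eq:small}
\Gamma_0\le\E\tau(K_0)+C.
\end{equation}

Let $\Gamma(M,K)$ be $2$ plus the right side of \eqref{eq:large} or \eqref{eq:small}, whichever applies. Part (a) follows from Lemma~\ref{lem:fast} and \eqref{eq:Dprop}. In part (b), large $K$ satisfy $K_0\le K^{5/4}\le M^{\omega/4}$. So \eqref{eq:small} applies, and Lemma~\ref{lem:fast} gives
\[
\Gamma(M,K)\le(1+o(1))D_*(K_0)=(1+o(1))D_*(K).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

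\paragraph{Part (a).}
Let $\nu_i$ be the instance in which arm $i$ pays $1$ and all others pay $0$. Let $\nu_0$ be the instance in which every arm pays $0$. Run the algorithm on all these instances with the same weights, graphs and internal randomness.

Let $\mathcal C(m,t)$ be the set of pairs $(j,s)$ with $s<t$ such that the reward seen by $j$ in round $s$ can reach $m$ by the end of round $t-1$. With the shared randomness fixed, $a_m^t$ is determined by the rewards at these pairs. If $(j,s)\in\mathcal C(m,t)$, then $\mathcal C(j,s)\subseteq\mathcal C(m,t)$ and $j\in I_{t-1}^m$.

By induction on $t$, if the run on $\nu_0$ never pulls arm $i$ in $\mathcal C(m,t)$, then $a_m^t$ is the same on $\nu_i$ and on $\nu_0$. So the number of indices $i$ for which $a_m^t=i$ on $\nu_i$ is at most $|\mathcal C(m,t)|+1\le t|I_{t-1}^m|$. Averaging over $i$ and $m$, and using \eqref{eq:rev},
\begin{equation}\label{eq:cone}
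\max_{i\in[K]}\frac{\E_{\nu_i}\Reg_T}{M}\ge\sum_{t=1}^T\E\max\Big\{0,\,1-\frac{tN_{t-1}}K\Big\}.
\end{equation}

Fix $\eta\in(0,1)$. Put $n=K/(\log K)^2$ and $t_*=\lfloor(1-\eta)D_*(n)\rfloor=O(\log K)$. By Lemma~\ref{lem:slow}, each term of \eqref{eq:cone} with $t\le t_*$ is at least
\[
\P(N_{t_*}<n)\,(1-t_*n/K)=1-o(1).
\]
Since $D_*(n)\sim D_*(K)$ and $\eta$ is arbitrary, the asymptotic claim follows. It implies the bound $c\min\{T,D(K)\}$ for large $K$. For bounded $K$, use the term $t=1$, which is at least $1/2$.

\paragraph{Change of measure.}
Suppose that instances $\nu,\nu'$ differ only in arm $i$, whose laws at client $m$ are $F_m$ and $F_m'$. Suppose that arm $i$ has gap at least $\Delta$ in $\nu$, and that every other arm has gap at least $\Delta$ in $\nu'$. Let $n_{m,i}$ count the pulls of $i$ by $m$.

The whole system is a single randomized policy acting on client--arm pairs. By the divergence decomposition \cite[Lemma~15.1]{LS}, the relative entropy between the two runs is
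\[
\mathcal K=\sum_m\E_\nu[n_{m,i}]\,\mathrm{KL}(F_m\|F_m').
\]
The Bretagnolle--Huber inequality \cite[Theorem~14.2]{LS} states that $\P_\nu(A)+\P_{\nu'}(A^c)\ge\frac12e^{-\mathcal K}$ for every event $A$. Taking $A=\{\sum_mn_{m,i}>MT/2\}$ gives
\begin{equation}\label{eq:BH}
\mathcal K\ge\log\frac{MT\Delta}{4(\E_\nu\Reg_T+\E_{\nu'}\Reg_T)}.
\end{equation}
We also note that a variable with two values at distance $z$, one of which has probability $\lambda$, has $(1+\epsilon)$th central moment
\begin{equation}\label{eq:two}
z^{1+\epsilon}\lambda(1-\lambda)\big(\lambda^\epsilon+(1-\lambda)^\epsilon\big)\le2\lambda z^{1+\epsilon}.
\end{equation}

\paragraph{Parts (b) and (c).}
In $\nu$, let arm $1$ always pay $1/2$, and let arm $i\ge2$ always pay $1/2-\Delta_i$. Put $\lambda_i=2\Delta_i(4\Delta_i/\rho)^{1/\epsilon}\le1/2$. In $\nu^{(i)}$, arm $i$ pays an extra $2\Delta_i/\lambda_i$ with probability $\lambda_i$, at every client. Its mean becomes $1/2+\Delta_i$, and its central moment is at most $\rho$ by \eqref{eq:two}.

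The relative entropy per pull is $-\log(1-\lambda_i)\le2\lambda_i$. Applying \eqref{eq:BH} to each arm and summing,
\begin{equation}\label{eq:stat}
\E_\nu\Reg_T\ge\frac14\sum_{i=2}^K\Big(\frac\rho{4\Delta_i}\Big)^{1/\epsilon}\log\frac{MT\Delta_i}{4(\E_\nu\Reg_T+\E_{\nu^{(i)}}\Reg_T)} .
\end{equation}
For a consistent algorithm, each logarithm is at least $(1-o(1))\log T$. This proves (b).

For (c), take every $\Delta_i=\Delta$, so that all these instances lie in $\mathcal I_\Delta$. Let $R=\sup_{\mathcal I_\Delta}\E\Reg_T$. If $R\ge M\sqrt T/8$, the claim follows from
\[\sqrt T\ge HT^{1/4}\ge\tfrac14H\log T.\]
Otherwise, since $\Delta\ge1/H\ge T^{-1/4}$, each logarithm in \eqref{eq:stat} is at least $\log(\Delta\sqrt T)\ge\frac14\log T$. The claim follows in this case too. \qed

\subsection{Proof of Proposition~\ref{prop:unb}}\label{app:unb}

Let $B$ be the smallest odd integer that is at least $8\log(KT^2)$, and put $e_r=(8\rho\,2^{-r\epsilon})^{1/(1+\epsilon)}$. Modify HT-SE as follows.
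\begin{itemize}
\item Omit scouting, start phase $1$ in round $1$, and let idle clients pull $f_r$.
\item In phase $r$, list $B2^r$ probes of each active arm and deal the list cyclically to the clients. Each client has $\ell_r=\lceil|A_r|B2^r/M\rceil$ slots, at most one of them idle. Reports contain the raw rewards.
\item The coordinator waits for all $M$ reports. It estimates each active arm by the median of $B$ block means, using predetermined blocks of size $2^r$. It keeps the arms whose estimates are within $2e_r$ of the largest.
\end{itemize}

The von Bahr--Esseen inequality \cite{vBE} states that $\E|\sum_j\xi_j|^{1+\epsilon}\le2\sum_j\E|\xi_j|^{1+\epsilon}$ for independent centered $\xi_j$. By homogeneity and Markov's inequality, a block mean misses $\mu_i$ by more than $e_r$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-B/8}\le1/(KT^2)$.

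So all estimates in phases $r\le T$ are accurate to $e_r$, except with probability $1/T$. The exceptional event contributes at most $M\max_i\Delta_i$ to $\E\Reg_T$.

Outside that event, optimal arms stay active. A suboptimal arm $i$ is removed by the end of the first phase $r_i$ with $4e_{r_i}<\Delta_i$, and $2^{r_i}\le C\Theta_i$. It is therefore probed at most $2B2^{r_i}\le C\Theta_i\log(KT)$ times.

Any other pull of $i$ occurs in an idle round of a phase $r\le r_i$. Repeat the proof of Lemma~\ref{lem:idle} with all $M$ clients in both groups, using Lemma~\ref{lem:basic}(c). Each client has at most $C\log M$ idle rounds per phase in expectation. These pulls thus number at most $CM\log M\log\Theta_i$ in expectation. Multiply by $\Delta_i$ and sum over $i$. \qed

\subsection{Proof of Proposition~\ref{prop:hetlow}}

Let $\nu$ be the stated instance, and put $\lambda=1/(32M^2)$. Form $\nu^{(m)}$ by changing only arm $2$ at client $m$, so that it pays $0$ with probability $\lambda$ and $4M$ otherwise. By \eqref{eq:two}, its central moment is at most $2\lambda(4M)^2=1\le\rho$. The global mean of arm $2$ becomes $4(1-\lambda)\ge2$, so arm $1$ has gap at least $1$ in $\nu^{(m)}$.

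Each pull of the changed arm has relative entropy $\log(1/\lambda)$. By \eqref{eq:BH} with $\Delta=1$, and by consistency,
\[
\E_\nu[n_{m,2}]\,\log(32M^2)\ge(1-o(1))\log T .
\]
Summing over $m$ proves the claim, because $\Reg_T=\sum_mn_{m,2}$ on $\nu$. \qed

\end{document}
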